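# On the worst-case complexity of weighted average fast block Kaczmarz methods for consistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted average fast block Kaczmarz (WAFBK) method selects the rows whose squared distance from the iterate is at least $\theta$ times a weighted average. We determine how its iteration count depends on the weights. Consider matrices with $m$ unit rows and condition number at most $\kappa$, where $\kappa$ is bounded away from 1. Fix $\theta\in(0,1)$, and let the weights be a continuous nondecreasing function $w$ of the normalized squared distances, positive away from zero, with $w(1)=1$. Then the worst-case number of iterations per digit has exact order $\kappa^2w(\zeta)$, where $\zeta w(\zeta)=m$. In particular, the residual and distance weights lose a factor $\sqrt m$. For arbitrary row norms and large $\kappa$, three of the four standard weights lose a factor $m$. For $\theta=1$, all four need order $m$ iterations on a system with condition number below 4. On Gaussian matrices of fixed aspect ratio different from 1, we prove a dimension-free rate for the uniform and non-uniform weights, for all $\theta\in[0,1]$ and all consistent right-hand sides. In the underdetermined case with fixed $\theta\in(0,1)$, the other two weights have no such rate.

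**Keywords:** Consistent systems, Block Kaczmarz method, Weighted average, Iteration complexity, Lower bounds

## 1 Introduction

Row projection methods are a standard tool for large consistent linear systems

$$Ax=b,\qquad A\in\mathbb R^{m\times n}. \tag{1.1}$$

They go back to Kaczmarz [9]. Strohmer and Vershynin [14] proved a linear rate for random row selection, and Bai and Wu [1] restricted the selection to hyperplanes far from the iterate. Niu and Zheng [11] used all such rows at once. The fast deterministic block Kaczmarz (FDBK) method [2] and the fast greedy block Kaczmarz (FGBK) method [17] do so without a pseudoinverse. In all these greedy methods, the threshold involves the largest distance.

Li and Shao [10] took instead $\theta$ times a weighted average of the squared distances. They considered uniform (U), non-uniform (NU), residual (R) and distance (D) weights. For NU and R they proved that the squared error contracts by the factor

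$$1-\theta\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\,\frac{\|A_{\mathcal I_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal I_k})},$$

where $\mathcal I_k$ is the selected block. For U and D they proved the same with $\theta/m$ in place of $\theta$. This favors NU and R. In their experiments, however, the four methods were nearly equally fast, and NU remained fast up to $\theta=1$. Since $\mathcal I_k$ is not known in advance, the bound also guarantees no gain over a single-row method. It remained open which weights should be used, and whether $\theta=1$ is safe.

Earlier work does not settle these questions. For single-row sampling, shifting probability toward large distances preserves or improves the guarantees [7, 13], and multi-step bounds for greedy single-row selection are given in [12]. Tight worst-case results are known for cyclic selection [15, 18]. The lower bound of [4] covers all matrix-vector methods, so it cannot distinguish between weights. We know of no published lower bound that does.

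In this paper, we determine the worst-case iteration count for a whole class of weights (Theorem 1). Table 1 lists our results for the four weights of [10].

**Table 1.** Order of the worst-case number of iterations that reduce the squared error by the factor $\delta\le1/2$, with $L=\log(1/\delta)$. Unless stated otherwise, $\theta\in(0,1)$ is fixed.

| Class of systems | NU | U | R and D |
|---|---|---|---|
| Unit rows, $\kappa\ge\kappa_0>1$ | $\kappa^2L$ | $\kappa^2L$ | $\sqrt m\,\kappa^2L$ |
| Arbitrary rows, $\kappa\ge200/\sqrt\theta$ | $\kappa^2L$ | $m\kappa^2L$ | $m\kappa^2L$ |
| Unit rows, $\theta=1$, fixed $\kappa\ge4$ and $\delta\le1/16$ | $m$ | $m$ | $m$ |
| Gaussian $A$, $m/n\to\gamma\in(0,1)$, worst $b$, $\delta=1/2$ | $1$, for all $\theta\in[0,1]$ | $1$, for all $\theta\in[0,1]$ | between $m^{1/8}/\log m$ and $m^{1/4}\sqrt{\log m}$ |

The deterministic upper bounds are elementary, and rest on the bulk criterion familiar from adaptive finite elements [6]. The main contributions are the matching lower bounds and the Gaussian results. A single slow step is easy to find, but a lower bound needs one matrix on which the steps stay slow. We prescribe a residual that travels through the rows without changing shape, and then build the matrix. Building a matrix from prescribed residuals is an idea known from GMRES [8].

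The paper is organized as follows. Section 2 recalls the method and proves the worst-case results. Section 3 treats Gaussian matrices, which are the dense test matrices of [10]. Section 4 concludes.

We write $A^{(i)}$ for the $i$th row of $A$, $A_J$ for a row submatrix and $\mathcal R(\cdot)$ for the range. No row is zero. The smallest nonzero and the largest singular values are $\sigma_{\min}$ and $\sigma_{\max}$, and $\kappa(A)=\sigma_{\max}/\sigma_{\min}$. The vectors $e_j$ are the coordinate vectors, $\mathbf 1$ is the all-ones vector and $\mathbf 1_J$ is the indicator of $J$. Unmarked norms are Euclidean. With $x_*=A^\dagger b$, we put

$$r_k=b-Ax_k,\qquad d_k^{(i)}=\frac{|r_k^{(i)}|}{\|A^{(i)}\|},\qquad E_k=\|x_k-x_*\|^2,\qquad \Delta_k=\|x_{k+1}-x_k\|.$$

Finally, $\mathrm{IT}(\delta)$ is the least $k$ with $E_k\le\delta E_0$, and $c,C$ are positive constants that may change from line to line.

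## 2 The worst-case complexity of the WAFBK method

We first recall the method. The weights $\omega_i^k$ are nonnegative and sum to 1.

**Method 1** The WAFBK method [10]

Input: $A$, $b$, $x_0=0$, $\theta\in[0,1]$. For $k=0,1,\dots$, as long as $r_k\ne0$:

1. Compute the threshold $\varepsilon_k=\theta\sum_i\omega_i^k(d_k^{(i)})^2$.
2. Select $\mathcal I_k=\{i:(d_k^{(i)})^2\ge\varepsilon_k\}$ and put $\xi_k=\sum_{i\in\mathcal I_k}r_k^{(i)}e_i$.
3. Set $x_{k+1}=x_k+\alpha_kA^T\xi_k$, where $\alpha_k=\|\xi_k\|^2/\|A^T\xi_k\|^2$.

The weights U, NU, R and D are proportional to $1$, $\|A^{(i)}\|^2$, $|r_k^{(i)}|^2$ and $(d_k^{(i)})^2$, respectively.

For unit rows we treat a larger class. A *profile* is a continuous nondecreasing function $w:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and satisfies $w(1)=1$. It defines the weights

$$\omega_i^k=\frac{w(z_i)}{\sum_jw(z_j)},\qquad z_i=\frac{m|r_k^{(i)}|^2}{\|r_k\|^2}.$$

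Let $\zeta\in[1,m]$ be the unique solution of $\zeta w(\zeta)=m$, and put

$$\Gamma_w(m)=w(\zeta)=m/\zeta .$$

- The profile $w\equiv1$ gives U and NU, with $\Gamma_w(m)=1$.
- The profile $w(z)=z$ gives R and D, with $\Gamma_w(m)=\sqrt m$.
- The profile $w(z)=z^p$ has $\Gamma_w(m)=m^{p/(p+1)}$.

In general, $\Gamma_w$ is bounded if and only if $w$ is bounded.

**Lemma 2.1.** For any weights and any $\theta\in[0,1]$,

$$\sum_{i\notin\mathcal I_k}\omega_i^k(d_k^{(i)})^2\le\theta\sum_i\omega_i^k(d_k^{(i)})^2, \tag{2.1}$$

$$E_k-E_{k+1}=\Delta_k^2=\alpha_k\|\xi_k\|^2\ge\max\left\{\frac{\|\xi_k\|^2}{\sigma_{\max}^2},\frac{\|r_k\|^2}{\|A\|_F^2}\right\},\qquad \|r_k\|^2\ge\sigma_{\min}^2E_k. \tag{2.2}$$

Moreover, $\alpha_k$ is the only scalar $\alpha$ for which $r_k-\alpha AA^T\xi_k$ is orthogonal to $\xi_k$.

*Proof.* The left side of (2.1) is at most $\varepsilon_k$. A row of largest distance is always selected, so $(A^T\xi_k)^T(x_*-x_k)=\|\xi_k\|^2>0$. This gives the last assertion and, as in [10], the equalities in (2.2).

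Next, $\|A^T\xi_k\|\le\min\{\sigma_{\max},\|A_{\mathcal I_k}\|_F\}\|\xi_k\|$. The ratio $\|\xi_k\|^2/\|A_{\mathcal I_k}\|_F^2$ averages the largest squared distances with weights $\|A^{(i)}\|^2$. It is therefore at least the average over all rows, which is $\|r_k\|^2/\|A\|_F^2$. The final inequality holds because $x_k-x_*\in\mathcal R(A^T)$. □

The next lemma provides the traveling residual. Index $\mathbb R^N$ by $0,\dots,N-1$, and let $P$ be the cyclic shift, $Pe_j=e_{j+1}$.

**Lemma 2.2.** Let $N\ge3$, $q\in(0,1)$, $\rho=q^{1/(N-2)}$ and $0\le\nu<\rho$. Define

$$f_0=1,\qquad f_j=\frac{(\rho-\nu)\rho^{j-1}}{1+q}\quad(1\le j\le N-2),\qquad f_{N-1}=-\nu,$$

$$T=(1+\rho\nu)I-t(P+P^T),\qquad t=\frac{\rho q+\nu}{1+q}.$$

Then

$$f-Te_0=\rho Pf, \tag{2.3}$$

and the smallest eigenvalue of $T$ is $\lambda=(1-\rho)\mathbf 1^Tf$, with eigenvector $\mathbf 1$. If $\nu=0$, the spectrum of $T$ lies in $[\frac{1-q}{1+q},\frac{1+3q}{1+q}]$, and $B=T-I+\rho P$ has zero diagonal and satisfies $B^TB\preceq3T$.

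*Proof.* The number $f_j-\rho f_{j-1}$ equals $1+\rho\nu$ for $j=0$, equals $-t$ for $j=1$ and $j=N-1$, and vanishes otherwise. This is (2.3). The eigenvalues of $T$ are $1+\rho\nu-2t\cos\phi$ with $\phi\in\frac{2\pi}N\mathbb Z$. The smallest belongs to $\mathbf 1$, and multiplying (2.3) by $\mathbf 1^T$ gives its value.

If $\nu=0$, then $t\le q/(1+q)$, which gives the spectral interval. Also $0\le\rho-2t\le\lambda\le1$. Hence the eigenvalue of $B^TB$ at frequency $\phi$ is

$$(\rho-2t)^2\cos^2\phi+\rho^2\sin^2\phi\le\lambda+2(1-|\cos\phi|)\le3(1-2t\cos\phi).\qquad\square$$

**Theorem 1.** Fix a profile $w$, $\theta\in(0,1)$ and $\kappa_0>1$. There are $c,C>0$, depending only on these data, such that the following hold for all $m\ge2$ and $\kappa\ge\kappa_0$.

(1) On every consistent system with $m$ unit rows and $\kappa(A)\le\kappa$,

$$E_{k+1}\le\Big(1-\frac{c}{\kappa^2\Gamma_w(m)}\Big)E_k,\qquad k=0,1,2,\dots.$$

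(2) On some nonsingular system of order $m$ with unit rows, $\kappa(A)\le\kappa$ and $b\neq0$,

$$E_k\ge\exp\Big(-\frac{Ck}{\kappa^2\Gamma_w(m)}\Big)E_0,\qquad k=0,1,2,\dots.$$

Thus, for $\delta\le1/2$, the worst-case value of $\mathrm{IT}(\delta)$ has order $\kappa^2\Gamma_w(m)\log(1/\delta)$.

*Proof.* (1) Since $\sum_iz_i=m$, the terms with $z_i\ge1/2$ sum to at least $m/2$. Put $S=\sum_{i\in\mathcal I_k}z_i$ and $c=(1-\theta)w(1/2)/2\le1$. By (2.1),

$$Sw(S)\ge\sum_{i\in\mathcal I_k}z_iw(z_i)\ge(1-\theta)\sum_iz_iw(z_i)\ge cm.$$

If $S<\zeta$, this gives $S\ge cm/w(\zeta)=c\zeta$. So $S\ge c\zeta$ in all cases, that is, $\|\xi_k\|^2\ge c\|r_k\|^2/\Gamma_w(m)$. Now apply (2.2).

(2) We use $s$ copies of the vector $f$, together with one large entry that travels with them and holds the threshold above most of the residual.

*Parameters.* Put

$$q=\frac{\kappa^2-\kappa_0}{\kappa^2+3\kappa_0},\qquad q_0=\frac{\kappa_0-1}{\kappa_0+3},\qquad W=w(32/q_0^2),\qquad M=\frac{1+W}\theta,$$

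$$s=\lceil3M\zeta/q_0^2\rceil,\qquad N=\lfloor m/(s+1)\rfloor.$$

Then $q\ge q_0$, $\log(1/q)\le C/\kappa^2$, $M\ge2$ and $N+1\ge c\,\Gamma_w(m)$.

If $N<3$, then $\Gamma_w(m)\le C$. In this case take $b=e_1$ and

$$AA^T=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}\oplus I,\qquad \rho=\frac{\kappa^2-1}{\kappa^2+1}.$$

Each residual has one nonzero entry and $E_k=\rho^{2k}E_0$, which suffices. From now on let $N\ge3$, and use Lemma 2.2 with $\nu=0$.

*The matrix.* For $1\le h\le\sqrt{M\zeta}$, define vectors in $\mathbb R^{s+1}$ by

$$p=(1,\dots,1,h)^T,\quad p'=\Big(1+\frac{h^2}s\Big)(1,\dots,1,0)^T,\quad u=\frac p{\|p\|},\quad v=\frac{p'-p}{\|p\|}.$$

Since $p^Tp'=\|p\|^2$, we have $u^Tv=0$ and $\|v\|^2=h^2/s\le q_0^2/3$. On $\mathbb R^{s+1}\otimes\mathbb R^N$ set

$$G_0=(I-uu^T)\otimes I+uu^T\otimes T,\qquad G=G_0+vu^T\otimes B+uv^T\otimes B^T.$$

The principal block of $G$ at any one position $j\in\{0,\dots,N-1\}$ is the identity, so $G$ has unit diagonal. For $y=u\otimes y_1+y_2$ with $y_2\in u^\perp\otimes\mathbb R^N$,

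$$|y^T(G-G_0)y|\le2\|v\|\|By_1\|\|y_2\|\le q_0\,(y_1^TTy_1+\|y_2\|^2)=q_0\,y^TG_0y.$$

Let $A=(G\oplus I)^{1/2}$, where the identity block brings the order to $m$. Then $A$ has unit rows and

$$\kappa^2(A)\le\frac{1+q_0}{1-q_0}\cdot\frac{1+3q}{1-q}=\frac{\kappa_0+1}2\cdot\frac{\kappa^2}{\kappa_0}\le\kappa^2.$$

*The right-hand side.* Let $b$ be the vector

$$r=p\otimes e_0+p'\otimes(f-e_0),$$

padded with zeros. Its entries at position 0 are at least 1. It has $s(N-2)\ge m/8$ other nonzero entries. They lie in $[q_0/2,\beta]$, where $\beta=(1+q_0/2)/(1+q_0)<1$. Since $h^2\le m$, it follows that

$$q_0^2/32\le\|b\|^2/m\le2.$$

The threshold $\varepsilon_0$ is continuous in $h$, and $\varepsilon_0\le\theta$ for $h=1$. For $h^2=M\zeta$, the entry $h$ has $w(z_i)\ge w(\zeta)=m/\zeta$, while every other entry has $w(z_i)\le W$. In that case

$$\varepsilon_0\ge\theta M\zeta\,\frac{m/\zeta}{m/\zeta+mW}\ge\frac{\theta M}{1+W}=1.$$

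We may therefore fix $h$ so that $\max\{\theta,\beta^2\}<\varepsilon_0<1$. Then exactly the rows at position 0 are selected, and $\xi_0=p\otimes e_0$.

*The iteration.* We have $r=p\otimes f+(p'-p)\otimes(f-e_0)$. By (2.3), $Te_0=(I-\rho P)f$ and $Be_0=(I-\rho P)(f-e_0)$. Hence

$$G\xi_0=p\otimes Te_0+(p'-p)\otimes Be_0=r-\rho(I\otimes P)r.$$

The vector $(I\otimes P)r$ vanishes at position 0, because $f_{N-1}=0$. Lemma 2.1 gives $\alpha_0=1$, so the next residual is $\rho(I\otimes P)r$.

The selection rule is unaffected by scaling the residual and is equivariant under permutations. Also, $G$ commutes with $I\otimes P$. By induction the $k$th residual is $\rho^k(I\otimes P)^kr$, and

$$E_k=r_k^T(AA^T)^{-1}r_k=\rho^{2k}E_0.$$

Finally, $\log(1/\rho)=\log(1/q)/(N-2)\le C/(\kappa^2\Gamma_w(m))$. □

**Remark 2.1.** The selected rows in these examples are orthonormal, so each step is the exact projection onto the selected equations. Theorem 1 therefore also holds if step 3 is replaced by the pseudoinverse step. Repeating all rows equally often gives overdetermined systems with the same iterates.

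**Remark 2.2.** Take $A=T^{1/2}$ and $b=f$, with $N=m$, $\nu=0$ and $q\ge1/2$. Then FDBK selects one row per step, and so does FGBK with $p=2$ and $\theta>4/9$. By (2.3), both need at least of order $m\kappa^2(A)$ iterations per digit. For unit rows and fixed $\theta<1$, all four WAFBK methods thus have a better worst-case dependence on $m$.

We now allow arbitrary row norms, so that the four weights are distinct.

**Theorem 2.** Let the system (1.1) be consistent.

(1) For the NU weights, $E_{k+1}\le\big(1-(1-\theta)/\kappa^2(A)\big)E_k$.

(2) For any weights and any $\theta\in[0,1]$,

$$E_{k+1}\le\Big(1-\frac{\sigma_{\min}^2}{\|A\|_F^2}\Big)E_k\le\Big(1-\frac1{m\kappa^2(A)}\Big)E_k.$$

(3) Let $\theta,\delta\in(0,1)$, $m\ge5$ and $\kappa\ge200/\sqrt\theta$. For each of the weights U, R and D, there is a consistent system with $m$ rows and $\kappa(A)\le\kappa$ on which

$$\mathrm{IT}(\delta)\ge\frac{m\kappa^2}{2000}\log\frac1\delta .$$

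*Proof.* For NU, (2.1) says that $\|\xi_k\|^2\ge(1-\theta)\|r_k\|^2$. So (1) and (2) follow from (2.2).

For (3), use Lemma 2.2 with $q=1-100/\kappa^2\ge1/2$, $N\in\{m-2,m-1\}$ and $\nu\in[0,1/4]$. Then $f_j\in[1/8,2/3]$ for $1\le j\le N-2$, and $F=\mathbf 1^Tf\ge N/8$. Consequently

$$\lambda\ge\frac{1-q}8,\qquad\|T\|\le\frac52,\qquad\log\frac1\rho\le\frac{1000}{m\kappa^2},\qquad\frac{F^2}{N\lambda}\ge\frac1{8(1-\rho)}\ge\frac{5m}\theta. \tag{2.4}$$

In both constructions below, one short row holds the threshold up.

*The weights U and D.* Let $N=m-2$, $\nu=0$, $\eta\in(0,1]$ and

$$A=\begin{pmatrix}T^{1/2}&0\\0&1\\ \eta\cos\phi\,\mathbf 1^T/\sqrt N&\eta\sin\phi\end{pmatrix},\qquad x_*=\begin{pmatrix}T^{-1/2}f\\0\end{pmatrix}.$$

By (2.4), $\kappa(A)\le\kappa$. Define $\bar x_k$ by $x_*-\bar x_k=\rho^k(P^kT^{-1/2}f,0)$. Up to order and the factor $\rho^k$, the distances at $\bar x_k$ are

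$$f_0,\dots,f_{N-1},\quad0,\quad F\cos\phi/\sqrt{N\lambda}.$$

They do not depend on $\eta$. For $\phi=\pi/2$ we have $\varepsilon_0\le\theta$. For $\phi=0$ the U threshold exceeds 1 by (2.4), and the D threshold is at least as large by the Cauchy–Schwarz inequality. Choose $\phi$ so that $\max\{\theta,4/9\}<\varepsilon_0<1$.

Near $\bar x_k$, the only one of the first $m-1$ rows that is selected is the row carrying $f_0$. The last row contributes $O(\eta^2)$ to $A^T\xi_k$ and to $\|\xi_k\|^2$. By (2.3) and induction, $x_k\to\bar x_k$ as $\eta\to0$, for each fixed $k$. For small $\eta$ we thus have $E_k>\delta E_0$ whenever $\rho^{2k}>\delta$. The claim follows from (2.4).

*The weights R.* Let $N=m-1$, and put

$$\lambda'=\frac{\lambda}{1+\nu N/F},\qquad S=T-\frac{\lambda-\lambda'}N\mathbf 1\mathbf 1^T,\qquad h=\frac F{\sqrt{N\lambda'}},$$

$$A=\begin{pmatrix}S^{1/2}\\ \sqrt\nu\,\mathbf 1^T/(h\sqrt N)\end{pmatrix},\qquad x_*=S^{-1/2}f.$$

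The circulant matrix $S$ has smallest eigenvalue $\lambda'\ge\lambda/3$, with eigenvector $\mathbf 1$. Its diagonal entries equal $a=1+\rho\nu-\nu\lambda'/F\ge1$. By (2.4), $h^2\ge5m/\theta$ and $\kappa^2(A)\le84/(1-q)\le\kappa^2$.

The initial residual is $(f,\sqrt\nu)$, and the last row has distance $h$. Row $j<N$ is selected exactly when

$$f_j^2\ge\theta\,\frac{\sum_if_i^4+a\nu h^2}{\sum_if_i^2+\nu}.$$

The right side is continuous in $\nu$. It is at most $\theta$ for $\nu=0$ and at least 1 for $\nu=1/4$. Choose $\nu>0$ so that it lies strictly between $\max\{\theta,4/9\}$ and 1. Then $\xi_0=(e_0,\sqrt\nu)$ and

$$S^{1/2}A^T\xi_0=Se_0+\frac{\nu\lambda'}F\mathbf 1=Te_0.$$

By (2.3), $x_*-A^T\xi_0=\rho Px_*$. The corresponding residual $\rho(Pf,\sqrt\nu)$ is orthogonal to $\xi_0$, because $f_{N-1}=-\nu$. Hence $\alpha_0=1$. By symmetry, $E_k=\rho^{2k}E_0$ for all $k$, and (2.4) completes the proof. □

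The bound for NU degenerates as $\theta\to1$. The next theorem shows that this loss is real.

**Theorem 3.** Let $\ell\ge1$ be an integer with $N=\lfloor m/(4\ell)\rfloor\ge3$. There is a nonsingular system of order $m$ with unit rows and $\kappa(A)<4$ such that, for every profile and every $\theta\in(\frac m{m+\ell},1]$,

$$\|r_k\|=\|r_0\|\quad\text{and}\quad E_k>E_0/16,\qquad k=0,\dots,N-2.$$

*Proof.* Let $u=\frac12(1,1,1,1)^T$ and $v=\frac12(1,1,1,-3)^T$, so that $u^Tv=0$ and $\|v\|^2=3$. Index positions by $1,\dots,N$, and let $Ze_j=e_{j-1}$, with $Ze_1=0$. Put

$$G=uu^T\otimes\Big(I-\frac{Z+Z^T}3\Big)-\frac{vu^T\otimes Z+uv^T\otimes Z^T}3+3(I-uu^T)\otimes I.$$

All diagonal entries of $G$ equal $5/2$. Suppose that $y$ has components of norms $a_1$ and $a_2$ in $u\otimes\mathbb R^N$ and its orthogonal complement. Then

$$\tfrac13a_1^2-\tfrac2{\sqrt3}a_1a_2+3a_2^2\le y^TGy\le\tfrac53a_1^2+\tfrac2{\sqrt3}a_1a_2+3a_2^2.$$

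So the spectrum of $G$ lies in $[\frac{5-\sqrt{19}}3,\frac{7+\sqrt7}3]$. The ratio of these endpoints is less than 16.

For $2\le j\le N$ let

$$y_j=(u+v)\otimes\sum_{i<j-1}e_i+3u\otimes e_j+2u\otimes\sum_{i>j}e_i.$$

This vector has four entries $3/2$ and four zeros, and all its other entries are $\pm1$. For $j<N$, direct multiplication gives $y_j-G(3u\otimes e_j)=y_{j+1}$, which is orthogonal to $u\otimes e_j$.

Let $AA^T$ be the direct sum of $\ell$ copies of $\frac25G$ and an identity block. Let $b$ consist of $\ell$ copies of $y_2$, followed by ones. For a residual made in the same way from any $y_j$, the mean of the squared entries is $1+\ell/m$. By Chebyshev's sum inequality, the weighted mean is at least as large. The threshold therefore lies in $(1,9/4]$, and exactly the entries $3/2$ are selected.

By Lemma 2.1, each step replaces $y_j$ by $y_{j+1}$. So the residual norm is constant for $N-2$ steps, and $E_k\ge\|r_0\|^2/\sigma_{\max}^2\ge E_0/\kappa^2(A)$. □

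Fix $\kappa\ge4$ and $\delta\le1/16$. Taking $\ell=1$ and using Theorem 2(2), we see that at $\theta=1$ the worst case has order $m$ for every profile. Taking $\ell=\lfloor m(1-\theta)/\theta\rfloor+1$ shows that for NU it has order $\min\{m,(1-\theta)^{-1}\}$, uniformly in $\theta\in[1/2,1]$.

## 3 Random matrices

In this section, $A$ has independent $N(0,1/n)$ entries, and $m/n\to\gamma\in(0,1)\cup(1,\infty)$. The choice of variance is only a normalization. "With high probability" means with probability tending to 1 as $m\to\infty$. Constants may depend on $\gamma$.

We use three standard facts. Let $Z$ be a $p\times s$ standard Gaussian matrix.

- If $s\le p$, all singular values of $Z$ are within $\sqrt s+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [3].
- By Chevet's inequality and Gaussian concentration, $\max_{\|y\|=1}\|Zy\|_4\le C(p^{1/4}+\sqrt s)+t$, except with probability $e^{-t^2/2}$ [3, 16].
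- Suppose a class of sets cuts out at most $S$ subsets of any $M$ points. For $M$ independent samples from one distribution, all empirical frequencies are within $t$ of the true probabilities, except with probability $8Se^{-Mt^2/32}$ [5, Theorem 12.5].

**Lemma 3.1.** There are $c,C,\eta>0$ such that the following hold with high probability.

(1) $c\le\sigma_{\min}\le\sigma_{\max}\le C$.

(2) For every nonempty row set $J$ and every $y\in\mathcal R(A_J^T)$, with $\chi_J=C\sqrt{|J|\log m/m}$,

$$\|A_JA_J^T-I\|\le\chi_J,\qquad\|A_{J^c}y\|_4\le(Cm^{-1/4}+\chi_J)\|y\|.$$

In particular, all entries of $AA^T-I$ are $O(\sqrt{\log m/m})$.

(3) If $|J|\le\eta m$, $y\in\mathcal R(A_J^T)$ is a unit vector and $t\ge0$, then at most $m/2$ indices $i$ satisfy

$$\left|\frac{|A^{(i)}y|}{\|A^{(i)}\|}-t\right|\le\frac\eta{\sqrt m}. \tag{3.1}$$

*Proof.* Part (1) follows from the first fact. For (2), apply the first fact to $\sqrt nA_J^T$. Conditionally on $A_J$, apply the second to the restriction of $\sqrt nA_{J^c}$ to $\mathcal R(A_J^T)$. Take $t^2=6|J|\log m$ and sum the failure probabilities over $J$. When $|J|\log m>n$, the first inequality of (2) follows from (1) instead.

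For (3), it suffices to treat sets of size $s=\lfloor\eta m\rfloor$. Condition on $A_J$. The other $M=m-s$ normalized rows are independent and uniform on the sphere. Their one-dimensional marginals have density at most $\sqrt n$. So each satisfies (3.1) with probability at most $4\eta\sqrt{n/m}$, which is at most $1/8$ for small $\eta$.

Condition (3.1) describes a union of two slabs, defined by four half-spaces in a space of dimension at most $s$. By Sauer's lemma [5], these sets cut out at most $S=(eM/(s+1))^{4(s+1)}$ subsets of $M$ points. Hence each contains at most $M/4$ of the rows, except with probability $8Se^{-M/2048}$. Since $\binom msS=\exp(O(\eta\log(1/\eta))m)$, the union bound over $J$ succeeds for small $\eta$. Finally, $M/4+s\le m/2$. □

### 3.1 The uniform and non-uniform weights

We show that the stagnation in Theorem 3 cannot occur on Gaussian matrices. A short step requires almost equal distances, and the step itself makes them unequal.

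**Theorem 4.** There is $c>0$, depending only on $\gamma$, such that the following holds with high probability. For every consistent right-hand side and every $\theta\in[0,1]$, the U and NU methods satisfy

$$E_{k+2}\le(1-c)E_k,\qquad k=0,1,2,\dots.$$

*Proof.* Assume the conclusions of Lemma 3.1. The row norms are $1+o(1)$. The weights do not depend on $k$ and lie in $[\frac1{2m},\frac2m]$. For $\theta\le1/2$ the claim follows from (2.1) and (2.2). So let $\theta\ge1/2$ and $r_{k+1}\ne0$.

Write $\langle\cdot\rangle$ for the weighted average over the rows. Put

$$p_i=\frac{r_k^{(i)}}{\|A^{(i)}\|},\qquad q_i=\frac{r_{k+1}^{(i)}}{\|A^{(i)}\|},\qquad g=p-q,\qquad a=\frac{\Delta_k}{\sqrt m},\qquad a'=\frac{\Delta_{k+1}}{\sqrt m}.$$

Scale $b$ so that $\langle p^2\rangle=1$, and let $\mu=\langle q^2\rangle$. Suppose that $a,a'\le\tau$, where $\tau$ is a small constant. We derive a contradiction.

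We have $\langle g^2\rangle\le Ca^2$, and hence $|\mu-1|\le Ca$. By (2.2),

$$\langle p^2\mathbf 1_{\mathcal I_k}\rangle\le Ca^2,\qquad\langle q^2\mathbf 1_{\mathcal I_{k+1}}\rangle\le Ca'^2.$$

Both thresholds are at least $1/4$, so $|\mathcal I_k|\le Ca^2m$ and $|\mathcal I_{k+1}|\le Ca'^2m$.

The vector $p^2-1$ has average zero, and its positive part is supported in $\mathcal I_k$. Thus $\langle|p^2-1|\rangle\le Ca^2$. Apply the same argument to

$$q^2-\mu=(p^2-1)+(1-\mu)-2qg-g^2.$$

With the Cauchy–Schwarz inequality, it gives

$$\langle|q^2-\mu|\rangle\le2\langle|q^2-\mu|\mathbf 1_{\mathcal I_{k+1}}\rangle\le C(a^2+aa'^2+aa')\le C\tau a.$$

By Markov's inequality, more than $m/2$ indices satisfy all three bounds

$$|p_i^2-1|\le C\tau a,\qquad|q_i^2-\mu|\le C\tau a,\qquad|g_i|\le Ca.$$

For small $\tau$, the numbers $p_i$ and $q_i$ have the same sign at these indices. Hence $|g_i|$ is within $C\tau a$ of $|1-\sqrt\mu|$.

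Now $g_i=a\sqrt m\,A^{(i)}y/\|A^{(i)}\|$, where $y=(x_{k+1}-x_k)/\Delta_k$ is a unit vector in $\mathcal R(A_{\mathcal I_k}^T)$. For small $\tau$, this contradicts Lemma 3.1(3). Therefore

$$E_k-E_{k+2}=\Delta_k^2+\Delta_{k+1}^2\ge\tau^2m\ge c\|r_k\|^2\ge cE_k.\qquad\square$$

This accounts, up to constants, for the insensitivity of NU to $\theta$ on random matrices reported in [10, Table 7].

### 3.2 The residual and distance weights

For R and D, randomness of the matrix reduces the factor $\sqrt m$. In the underdetermined case it does not remove it. Constants in this subsection may also depend on $\theta$.

**Theorem 5.** Fix $\theta\in(0,1)$. With high probability, the following hold for the R and D methods.

(1) For every consistent right-hand side and every $\delta\le1/2$,

$$\mathrm{IT}(\delta)\le Cm^{1/4}\sqrt{\log m}\,\log(1/\delta).$$

(2) If $\gamma<1$, there is a right-hand side, depending on $A$, for which $\mathrm{IT}(1/2)\ge m^{1/8}/\log m$.

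*Proof.* Assume the conclusions of Lemma 3.1, and put $G=AA^T$. For both weights,

$$\varepsilon_k=\big(1+O(\sqrt{\log m/m})\big)\,\theta\,\frac{\|r_k\|_4^4}{\|r_k\|^2}. \tag{3.2}$$

(1) By (2.1), $\|r_k-\xi_k\|_4\le\theta'\|r_k\|_4$ for a constant $\theta'<1$. Let $J=\mathcal I_k$. By (3.2), $\varepsilon_k\ge c\|r_k\|^2/m$. Hence $|J|\le Cm\|\xi_k\|^2/\|r_k\|^2$, and

$$\chi_J\le C\sqrt{\log m}\,\|\xi_k\|/\|r_k\|.$$

On $J$, the new residual is $\alpha_k(\alpha_k^{-1}I-A_JA_J^T)\xi_k$. Since $\alpha_k^{-1}$ is a Rayleigh quotient of $A_JA_J^T$, this part has norm at most $2\alpha_k\chi_J\|\xi_k\|$. Outside $J$, the residual changes by $-A_{J^c}(x_{k+1}-x_k)$. Lemma 3.1(2) and (2.2) therefore give

$$\|r_{k+1}\|_4\le\theta'\|r_k\|_4+Cm^{-1/4}\Delta_k+C\sqrt{\log m}\,\frac{\Delta_k^2}{\|r_k\|}.$$

Scale so that $E_0=1$, and suppose that $E_K>1/2$. Then $\sum_k\Delta_k^2\le1$ and $\|r_0\|_4\le C$. For $k\le K$ we have $\|r_k\|\ge c$, and hence $\|r_k\|_4\ge cm^{-1/4}$. Summing over $k<K$ yields

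$$cKm^{-1/4}\le C+Cm^{-1/4}\sqrt K+C\sqrt{\log m}.$$

Thus $K\le Cm^{1/4}\sqrt{\log m}$. The same bound applies to each later halving of the squared error.

(2) We again keep one entry of the residual large. Changing the sign of an equation does not affect the iterates, so we may assume $G_{1i}\le0$ for $i\ge2$. Conditionally on the first row, the other rows are then independent and have the form

$$A^{(i)}=-|g_i|\,A^{(1)}/\|A^{(1)}\|+a_i.$$

Here $g_i\sim N(0,1/n)$, and $a_i$ is an independent Gaussian vector with covariance $I/n$ on the orthogonal complement of the first row.

*Parameters.* Put $K=\lceil m^{1/8}/\log m\rceil$ and $\chi=m^{-1/8}\sqrt{\log m}$, so that $K\chi\to0$. For $0\le k\le K$, define $\ell_k$ and $H_k>0$ by

$$\ell_k=3-\frac kK,\qquad\theta\Big(1+\frac{H_k^4}m\Big)=\Big(\ell_k-\frac1{2K}\Big)^2.$$

Then $H_k$ has order $m^{1/4}$. Fix disjoint sets $J_0,\dots,J_{K-1}\subset\{2,\dots,m\}$ with

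$$|J_k|=\big\lfloor H_{k+1}\sqrt{\pi n/2}\,/\ell_k\big\rfloor,$$

which has order $m^{3/4}$. Let $J_*$ be the set of the remaining indices $i\ge2$.

Gaussian concentration and a union bound give, with high probability and for all $k<K$ and $i\ge2$,

$$\sum_{j\in J_k}|g_j|=|J_k|\sqrt{\frac2{\pi n}}+O(\chi),\qquad a_i\cdot\sum_{j\in J_k\setminus\{i\}}a_j=O(\chi).$$

The second estimate is obtained by conditioning on the sum, whose squared norm is $O(|J_k|)$. Together with Lemma 3.1(2), these estimates imply

$$\|\ell_k(G-I)\mathbf 1_{J_k}+H_{k+1}e_1\|_\infty\le C\chi. \tag{3.3}$$

*The intended steps.* Set $h_0=H_0$, and for $k<K$ define

$$\xi_k=\ell_k\mathbf 1_{J_k}+h_ke_1,\qquad\alpha_k=\frac{\|\xi_k\|^2}{\xi_k^TG\xi_k},\qquad h_{k+1}=h_k-\alpha_k(G\xi_k)^{(1)}.$$

If $|h_k|\le2H_k$, then (3.3) and Lemma 3.1(2) give

$$G\xi_k=\xi_k-H_{k+1}e_1+z_k,\qquad\|z_k\|_\infty\le C\chi. \tag{3.4}$$

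Both $\|\xi_k\|^2$ and $\|\xi_k\|_1$ have order $m^{3/4}$, while $h_kH_{k+1}=O(m^{1/2})$. Hence $\alpha_k=1+O(\chi)$ and $h_{k+1}=(1+O(\chi))H_{k+1}$. By induction, these estimates hold for all $k<K$ with uniform constants.

Put $y_k=\sum_{j<k}\alpha_jG\xi_j$. The sets $J_j$ are disjoint, so

$$\|y_k\|^2\le C(Km^{3/4}+K^2m^{1/2})\le Cm\chi.$$

*The right-hand side.* Let $b^{(1)}=h_0$, and let $b^{(i)}=\ell_k+y_k^{(i)}$ for $i\in J_k$. On $J_*$ choose $b^{(i)}=\pm1$ so that

$$\Big|\sum_{i\in J_*}b^{(i)}y_k^{(i)}\Big|\le\|y_k\|\log m\qquad\text{for all }k\le K.$$

Such signs exist by Hoeffding's inequality. The system is consistent because $A$ has full row rank.

*Verification.* Suppose that $r_k=b-y_k$ for some $k<K$, as holds for $k=0$. Then $r_k$ agrees with $\xi_k$ on $J_k\cup\{1\}$. By (3.4), its other entries satisfy:

- on $J_l$ with $l>k$, $|r_k^{(i)}|\le\ell_l+C(l-k)\chi\le\ell_k-\frac3{4K}$;
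- on $J_l$ with $l<k$, $|r_k^{(i)}|\le CK\chi=o(1)$;
- on $J_*$, $|r_k^{(i)}-b^{(i)}|\le CK\chi=o(1)$.

Only $O(m\chi)$ indices lie outside $J_*$. Expanding $(b^{(i)}-y_k^{(i)})^p$ on $J_*$ therefore gives

$$\sum_{i\ge2}|r_k^{(i)}|^p=m(1+O(\chi)),\qquad p=2,4.$$

By (3.2), $\varepsilon_k=\theta(1+H_k^4/m)(1+O(\chi))$. Thus, for every row,

$$\sqrt{\varepsilon_k}\,\|A^{(i)}\|=\ell_k-\frac1{2K}+o(1/K).$$

The selected set is exactly $J_k\cup\{1\}$, and so $r_{k+1}=b-y_{k+1}$.

The method therefore takes all $K$ intended steps. They reduce the squared error by $\sum_{k<K}\alpha_k\|\xi_k\|^2=o(m)$, whereas $E_0\ge\|b\|^2/\sigma_{\max}^2\ge cm$. Hence $E_K>E_0/2$. □

## 4 Conclusions

We have determined the worst-case iteration count of the WAFBK method, up to constants, for unit rows, fixed $\theta\in(0,1)$, condition bounds away from 1 and every weight profile. The count is bounded independently of the number of rows exactly when the profile is bounded.

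Among the four weights of [10], only NU with $\theta$ bounded away from 1 keeps this property for arbitrary row norms and $\theta>0$. The R weights, which the earlier bounds ranked with NU, are slower by a power of $m$ in the worst case. The choice $\theta=1$ loses a factor $m$ in the worst case, but is safe for U and NU on Gaussian matrices of fixed aspect ratio different from 1.

Three questions are not settled here:

- The exponents $1/8$ and $1/4$ in Theorem 5 do not match.
- We have not proved that R and D are dimension-free on Gaussian matrices when the solution is chosen independently of $A$, as the experiments of [10] suggest.
- At $\theta=1$ we have determined the dependence on $m$, but not the joint dependence on $\kappa$ and $\delta$.
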